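# Using One Martingale to Learn Against Pretty-Good Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Response functions model opponents who adapt to the strategy they face. Davis, Burch, and Bowling showed that regret minimization finds a nearly optimal strategy against any deterministic or randomized response that is "pretty good". In this work, we give a shorter, self-contained proof. We add two instances of the definition and average the result, which settles the deterministic case. The same inequality and one martingale settle the randomized case. The deterministic theorem is proved at full strength. The randomized theorem is false as printed: its exponent must be linear in the number of iterations, and the learner must not see the random responses in advance. We give counterexamples on both points and prove the corrected theorem with the best possible constant in the exponent.

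## Introduction

A strategy can be evaluated by its payoff against an opponent who tries, perhaps imperfectly, to exploit it. Davis, Burch, and Bowling introduced a class of such opponents, the pretty-good responses, and showed that no-regret learning nearly maximizes this payoff (2014). Their learnability theorem has a deterministic form (their Theorem 1), a general randomized form (Theorem 2), and a corollary (Theorem 3). We keep this numbering.

Their argument uses a five-step chain of relations for the deterministic form. The randomized form takes a second chain of eight steps, two concentration bounds, and a union bound. We replace both chains with one inequality, which we obtain before introducing any sampling. Only one random sum then remains to be controlled, so no union bound is needed. We prove the tail bound for this sum directly. The deterministic proof uses the same ingredients as the original in a shorter arrangement, and the substantial saving is in the general theorem.

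The printed randomized statements claim failure probability $2\exp(-T^2\gamma^2/(2\Delta^2))$, where $T$ is the number of iterations, $\gamma$ is the tolerance, and $\Delta$ is the payoff range. We show that this bound is false, even for the algorithm it was meant to analyze. We prove the bound $\exp(-T\gamma^2/(2\Delta^2))$, which is half of what the original argument gives once it is repaired.

## Background

We consider a finite **two-player zero-sum game** with strategy sets $\Sigma_1$ and $\Sigma_2$. Player 1 has expected utility $u$, and player 2 has expected utility $-u$. The **payoff range** is $\Delta=\max u-\min u$. We assume $\Delta>0$, since otherwise every strategy is optimal.

Suppose the players use $x_t\in\Sigma_1$ and $s_t\in\Sigma_2$ on iterations $t=1,\dots,T$. The **average regret** of player 1 is

$$R^T=\max_{x\in\Sigma_1}\frac1T\sum_{t=1}^T\bigl(u(x,s_t)-u(x_t,s_t)\bigr).$$

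**Counterfactual Regret Minimization (CFR)** is one algorithm that guarantees $R^T\le O(1/\sqrt T)$ in games with perfect recall (Zinkevich et al. 2007). Our proofs do not depend on the choice of algorithm.

The **average strategy** $\bar x$ picks one of $x_1,\dots,x_T$ uniformly at random and follows it. As in the original paper, we regard $\bar x$ as an element of $\Sigma_1$. The only property of it that we use is

$$u(\bar x,s)=\frac1T\sum_{t=1}^T u(x_t,s)\qquad\text{for all }s\in\Sigma_2. \tag{1}$$

A **response function** is a map $f\colon\Sigma_1\to\Sigma_2$. When $f$ is random, we assume that $u(x,f(y))$ is jointly measurable in $x$, $y$, and $f$.

## Using Regret to Optimize Strategies

The tools in our proof are standard. Freund and Schapire solved zero-sum games by playing a no-regret learner against best responses (1999), and Johanson et al. did so with CFR in extensive-form games (2012). The passage from low regret to a good average decision is the online-to-batch conversion, analyzed with martingales by Cesa-Bianchi, Conconi, and Gentile (2004). Orabona's textbook treatment bounds the learner's and the comparator's sampling errors separately and takes a union bound (2019).

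The closest work is that of Davis, Burch, and Bowling, from which we take the definitions and the idea of applying the pretty-good condition twice (2014). Davis developed the subject in a thesis (2015). We have not compared our proofs with those in the thesis, and we claim no priority for the correction of the exponent. Milec et al. explained why the original argument does not cover most quantal responses (2021).

Farina, Kroer, and Sandholm simplified the analysis of Monte Carlo CFR using the martingale formed from the regret against one fixed strategy, which they describe as well known (2020). We use the same martingale. Their Proposition 1 would give $8\Delta^2$ in the denominator of our exponent. We obtain $2\Delta^2$ by the exponential-moment argument of Hoeffding (1963) and Azuma (1967), bounding a second derivative as in Boucheron, Lugosi, and Massart (2013).

## Learning Against Pretty-Good Responses

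Given a response function $f$, write

$$g(x,y)=u(x,f(y)),\qquad v(x)=g(x,x),\qquad v^*=\sup_{x\in\Sigma_1}v(x).$$

Thus $g(x,y)$ is the payoff of $x$ against an opponent who prepared for $y$, and $v$ is the **response value function**. We state the definitions in terms of player 1's utility.

**Definition 1.** *For $\delta\ge0$, we call $f$ a* **$\delta$-pretty-good response** *if*

$$v(x)\le g(x,y)+\delta\qquad\text{for all }x,y\in\Sigma_1. \tag{2}$$

**Definition 2.** *We call $f$* **no-regret $\alpha$-learnable** *if, for every $\varepsilon>0$ and every sequence $x_1,\dots,x_T$ played against $s_t=f(x_t)$, the bound $R^T\le\varepsilon$ implies $v^*-v(\bar x)\le\varepsilon+\alpha$.*

The prefixes $\delta$ and $\alpha$ are omitted when they are zero.

**Theorem 1.** *If $f$ is a $\delta$-pretty-good response, then $v^*-v(\bar x)\le R^T+2\delta$ for every sequence $x_1,\dots,x_T$. Hence $f$ is no-regret $2\delta$-learnable, and it is no-regret learnable when $\delta=0$.*

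*Proof.* Fix $x\in\Sigma_1$ and put $m_t=g(x,x_t)-v(x_t)$. Adding (2) for the pairs $(x,x_t)$ and $(x_t,\bar x)$ gives $v(x)-g(x_t,\bar x)\le m_t+2\delta$. By (1), averaging over $t$ gives

$$v(x)-v(\bar x)\le\frac1T\sum_{t=1}^T m_t+2\delta. \tag{3}$$

The average of the $m_t$ is the regret against $x$, which is at most $R^T$. □

Now let $F$ be a distribution over response functions. Set $g(x,y)=E_{f\sim F}[u(x,f(y))]$, and define $v$, $v^*$, and $m_t$ from $g$ as before.

**Definition 3.** *We call $F$ an* **expected $\delta$-pretty-good response** *if this $g$ satisfies (2).*

Taking expectations in (1) shows that $g(\bar x,y)$ is still the average of the $g(x_t,y)$ for every $y$. Inequality (3) used only this fact and (2), so it still holds for every sequence.

On iteration $t$ the opponent now draws $f_t\sim F$ and plays $s_t=f_t(x_t)$. The learner is **nonanticipating** if $f_t$ has distribution $F$ conditionally on $x_1,f_1,\dots,x_{t-1},f_{t-1},x_t$. We write $E_t$ for expectation conditional on this history. The condition covers every deterministic or randomized algorithm, including CFR, that chooses $x_t$ before a fresh draw of $f_t$.

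**Definition 4.** *For a given $T$, we call $F$* **no-regret $\alpha$-learnable with probability at least $1-q$** *if, for every nonanticipating learner and every $\varepsilon>0$,*

$$\Pr\bigl[R^T\le\varepsilon\ \text{ and }\ v^*-v(\bar x)>\varepsilon+\alpha\bigr]\le q.$$

**Theorem 2.** *Let $F$ be an expected $\delta$-pretty-good response, let $\gamma>0$, and put $q=\exp(-T\gamma^2/(2\Delta^2))$. Every nonanticipating learner satisfies*

$$\Pr\bigl[v^*-v(\bar x)>R^T+2\delta+\gamma\bigr]\le q.$$

*Hence $F$ is no-regret $(2\delta+\gamma)$-learnable with probability at least $1-q$.*

*Proof.* Fix $x\in\Sigma_1$. The observed regret $r_t=u(x,s_t)-u(x_t,s_t)$ satisfies $E_t[r_t]=m_t$ and $|r_t|\le\Delta$, and its average over $t$ is at most $R^T$. With $S=\sum_{t=1}^T(m_t-r_t)$, inequality (3) gives

$$v(x)-v(\bar x)\le R^T+2\delta+S/T. \tag{4}$$

To bound $S$, let $\psi(\lambda)=\log E_t[e^{-\lambda r_t}]$. Then $\psi(0)=0$, $\psi'(0)=-m_t$, and

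$$\psi''(\lambda)=\frac{E_t[r_t^2e^{-\lambda r_t}]}{E_t[e^{-\lambda r_t}]}-\psi'(\lambda)^2\le\Delta^2.$$

By Taylor's theorem, $E_t[e^{\lambda(m_t-r_t)}]\le e^{\lambda^2\Delta^2/2}$. Applying this for $t=T,\dots,1$ gives $E[e^{\lambda S}]\le e^{T\lambda^2\Delta^2/2}$. Markov's inequality with $\lambda=\gamma/\Delta^2$ now yields

$$\Pr[S>T\gamma]\le e^{T\lambda^2\Delta^2/2-\lambda T\gamma}=q.$$

By (4), the event $v(x)-v(\bar x)>R^T+2\delta+\gamma$ has probability at most $q$. As $v(x)$ increases to $v^*$, these events increase to the event in the theorem. □

The case of a response that only occasionally violates the pretty-good condition follows from a pointwise bound.

**Theorem 3.** *Suppose that $\Pr_{f\sim F}[u(x,f(x))>u(x,f(y))]\le p$ for all $x,y\in\Sigma_1$. Then, for every $\gamma>0$, $F$ is no-regret $(2p\Delta+\gamma)$-learnable with probability at least $1-\exp(-T\gamma^2/(2\Delta^2))$.*

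*Proof.* The difference $D=u(x,f(x))-u(x,f(y))$ satisfies $D\le\Delta\mathbf 1_{\{D>0\}}$, so $E[D]\le p\Delta$. Apply Theorem 2 with $\delta=p\Delta$. □

## Tightness Results

The proofs above are complete. The following examples show that their constants are sharp and that both changes to the printed randomized statements are necessary.

We begin with the term $2\delta$. Consider the game with these payoffs to player 1:

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $a$ | $0$ | $0$ | $-\delta$ |
| $b$ | $0$ | $0$ | $-\delta$ |
| $c$ | $\varepsilon$ | $\varepsilon+\delta$ | $\varepsilon$ |

Let $f$ answer $c$ with $B$, the equal mixture of $a$ and $b$ with $C$, and every other strategy with $A$. Condition (2) holds at $x=c$ because the entries of that row differ by at most $\delta$. For any other $x$, we have $v(x)\le u(x,A)\le u(x,s)+\delta$ for all $s$. The sequence $a,b$ has regret $\varepsilon$ and $v(\bar x)=-\delta$, while $v^*=\varepsilon+\delta$. Theorem 1 therefore holds with equality.

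The remaining examples use a guessing game. Each player chooses heads or tails, and player 1 receives 1 for a match and 0 otherwise, so $\Delta=1$. For $0<\eta<1$, let $F$ select the constant response heads with probability $(1+\eta)/2$ and the constant response tails otherwise. The hypotheses of Theorems 2 and 3 hold with $\delta=p=0$. Identifying a strategy with its probability of heads, we have

$$v^*-v(x)=\eta(1-x).$$

**The exponent cannot be quadratic in $T$.** Take $\eta=1/2$, $\varepsilon=\gamma=1/8$, and $T=200$. With probability $4^{-200}>e^{-278}$, every response is tails. In this game CFR plays uniformly at first, and then in proportion to positive cumulative regret. On this event it therefore plays $x_1=1/2$ and $x_t=0$ for $t\ge2$. Hence $R^T=\bar x=1/400\le\varepsilon$, but $v^*-v(\bar x)=399/800>\varepsilon+\gamma$. The printed bound allows such a failure with probability only $2e^{-312.5}<e^{-278}$.

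**The constant in the exponent is optimal.** Let $T$ be even and let the learner always play tails, so that $v^*-v(\bar x)=\eta$. Exactly half of the responses are heads with probability

$$\binom{T}{T/2}\left(\frac{1-\eta^2}{4}\right)^{T/2}\ge\frac{(1-\eta^2)^{T/2}}{T+1}.$$

On this event $R^T=0$, so the guarantee fails whenever $\varepsilon+\gamma<\eta$. Suppose that a failure bound $K\exp(-\kappa T\gamma^2/\Delta^2)$ held with absolute constants $K$ and $\kappa$. Letting $T\to\infty$ would give $\kappa\gamma^2\le-\frac12\log(1-\eta^2)$ for all $0<\gamma<\eta$. Letting $\gamma\uparrow\eta$ and then $\eta\downarrow0$ gives $\kappa\le1/2$, the value in Theorem 2.

**The learner cannot be allowed to anticipate.** Read literally, the original definition quantifies over all strategy sequences after the responses are drawn. Take $\eta=1/2$ and let $x_t$ copy the choice made by $f_t$. Then $R^T\le0$. By the law of large numbers, $\bar x\to3/4$ and $v^*-v(\bar x)\to1/8$. For $\varepsilon=\gamma=1/32$, the failure probability tends to one.

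## Conclusion

We have derived all three learnability results from inequality (3), which is an averaged sum of two instances of the pretty-good condition. For a deterministic response, the average on its right side is an observed regret. For a randomized response, it differs from an observed regret by one martingale term. This proves the deterministic theorem as originally stated, and the randomized theorem in a corrected form with an optimal constant in the exponent.
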